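\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Signed model averaging under covariate shift\\ between Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance weighting typically needs a sample size exponential in the number of shifted variables, and convex averaging over flattened weights does not remove this cost. We study when it can be removed for shifts that act through $d$ unobserved discrete attributes. Their source and target laws belong to a convex family of Markov random fields with bounded degree and bounded interactions, which contains independent fields and is closed under conditioning. The density ratio is given. The working linear model is well conditioned but may be misspecified, and its conditional moments are summable combinations of local functions of the attributes. We average the usual flattened least-squares estimators with explicit weights of both signs. On graphs of subexponential growth, this average attains root excess target risk $\epsilon$ from $d^{O(\log(1/\epsilon))}$ labeled observations, uniformly over the family, if and only if the family has strong spatial mixing. When mixing holds, no estimator improves the order of the exponent. When it fails, no estimator attains that order, even with both covariate distributions known. For ferromagnetic Ising families, the transition occurs at the critical temperature on lattices and at the tree uniqueness threshold on general bounded-degree graphs. On the square lattice, the worst-case sample size for a small fixed accuracy jumps from polynomial to at least $\exp(cd/\log d)$.
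\end{abstract}

\section{Introduction}

A prediction rule is seldom used on the population that supplied its training data. Under covariate shift, the two populations share the conditional law of the response and differ in the law of the covariates. The difference is often spread over many dependent variables, such as the pixels of an image or the entries of a longitudinal record. The source and target distributions can then be nearly singular, although they overlap well in every small group of variables.

The standard correction weights each source observation by the density ratio $\delta$ (Shimodaira, 2000). Weighting is unnecessary for a correctly specified regular parametric model, but is needed in general under misspecification (Ge et al., 2024). Its guarantees depend on the supremum or second moment of $\delta$ (Cortes et al., 2010; Ma et al., 2023). When $\log\delta$ is concentrated under the target, importance sampling requires about $\exp(\mathrm{KL})$ observations, where KL is the divergence of the target from the source (Chatterjee and Diaconis, 2018). If $d$ variables shift, KL is typically of order $d$. Recent remedies modify the target criterion (Yamamoto and Wainwright, 2026) or learn a representation in which the ratio is milder (Jiao et al., 2026).

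A simpler remedy flattens the weights to $\delta^\lambda$, with $0\le\lambda\le1$ (Shimodaira, 2000; Sugiyama et al., 2007). Zhang, Xie and Zhang (2026) propose to average the resulting least-squares estimators over $\lambda$, in the tradition of Hansen (2007). Under misspecification and a bounded ratio, they show that their average asymptotically matches the best convex combination of the candidates. This leaves a basic question open. Can combining stable, weakly corrected estimators recover the full correction when the fully corrected estimator is unusable?

This paper answers the question for shifts that act through $d$ unobserved discrete attributes forming a Markov random field. The family of fields and the locality and regularity conditions on the regression are specified in Section 2. All attributes may shift, depend on one another and affect the response. Convex averages can require exponentially many observations. We construct a signed average of the same candidates and prove that, on graphs of subexponential growth, three statements about the family are equivalent:
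\begin{itemize}
\item the influence of distant attributes decays exponentially;
\item the signed average attains accuracy $\epsilon$ from $d^{O(\log(1/\epsilon))}$ observations;
\item some estimator attains accuracy $\epsilon$ from $d^{O(\log(1/\epsilon))}$ observations.
\end{itemize}
The order $\log(1/\epsilon)$ of the exponent is optimal. Thus the worst-case cost is governed by the range of dependence, and families with divergences of the same order can have very different costs. For ferromagnetic Ising families we locate the transition exactly.

Several ingredients come from other fields. Extrapolation in a tuning parameter appears in thermodynamic perturbation theory (Zwanzig, 1954) and in simulation--extrapolation (Cook and Stefanski, 1994). Extrapolation through a zero-free region is the interpolation method of Barvinok (2016); Yin and Zhang (2026) use a version based on approximate real evaluations. The link between spatial mixing and analyticity is due to Dobrushin and Shlosman (1987); see also Liu et al.\ (2019), Regts (2023) and Liu et al.\ (2025). Our main lower bound combines information percolation (Abbe and Boix-Adser\`a, 2020) with a cluster exchange in the manner of van den Berg (1993). Kalavasis et al.\ (2024) obtain transfer inequalities without bounded ratios for low-degree polynomials of observed covariates. We know of no earlier characterization of the sample size for covariate-shift correction by spatial mixing.

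Section 2 describes the problem and Section 3 defines the estimator. Section 4 gives the upper bound, the lower bounds and the equivalence. Section 5 treats Ising families, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

\section{Problem setup}

\subsection{Covariate shift}

We observe $n$ independent pairs $(x_i,y_i)$ from a source distribution, and $\E$ denotes source expectation. The target distribution has the same conditional law of $y$ given $x$. The covariate laws are $\rho^S$ and $\rho^T$, and $\delta=\mathrm d\rho^T/\mathrm d\rho^S$. The working model is $h(x)^\top\theta$, where $h(x)\in\mathbb R^p$ is known and includes an intercept. Define
\[
\Sigma(\lambda)=\frac{\E(\delta^\lambda hh^\top)}{\E\delta^\lambda},\qquad
\theta^*=\Sigma(1)^{-1}\E(\delta hy).
\]
The coefficient $\theta^*$ minimizes the target prediction risk. The excess target risk of $\theta$ is $\err(\theta)^2$, where
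\[
\err(\theta)=\{(\theta-\theta^*)^\top\Sigma(1)(\theta-\theta^*)\}^{1/2}.
\]
The notation $\|\cdot\|$ means the Euclidean norm for vectors and the spectral norm for matrices.

\subsection{Shifts between Markov random fields}

Fix an infinite graph $\G$ of maximum degree $\Delta\ge2$ in which every finite induced subgraph has infinitely many disjoint, mutually nonadjacent copies. The main examples are the lattice $\Z^D$ and the graph $\G_\Delta$, the disjoint union of countably many copies of every finite graph of maximum degree at most $\Delta$. Distances are measured in $\G$. Let $b_R$ be the largest size of a ball of radius $R$, and let $s_R$ be the larger of one and the largest size of a sphere of radius $R$.

Fix also an alphabet $[q]=\{1,\dots,q\}$ with $q\ge2$, a constant $B>0$, and a convex set $\mathcal J$ of functions $[q]^2\to[-B,B]$. We require that $\mathcal J$ contain zero and be closed under exchange of the two arguments. A \emph{field} on a finite set $V\subset\G$ is a function
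\begin{equation}\label{eq:field}
H(z)=\sum_{i\in V}H_i(z_i)+\sum_{ij}H_{ij}(z_i,z_j),\qquad z\in[q]^V,
\end{equation}
where the second sum is over the edges within $V$, and
\[
H_{ij}\in\mathcal J,\qquad \max_a|H_i(a)|\le B(\Delta+1-\deg_V i).
\]
Its law is $\rho_H\propto e^H$. We call the collection of all these fields the \emph{family}.

The fields on a given $V$ form a convex set. The family is also closed under conditioning. Indeed, fixing one attribute removes its site, lowers each neighbor's degree by one, and changes that neighbor's site term by at most $B$.

The range of dependence is measured by
\[
\phi(R)=\sup\big|\rho_H(z_i=a\mid\xi)-\rho_H(z_i=a\mid\xi')\big|.
\]
The supremum is over all fields, sites $i$, values $a$, and configurations $\xi,\xi'$ of the sites of $V$ at distance $R$ from $i$. By the Markov property, $\phi$ is nonincreasing. The family has \emph{strong spatial mixing} if $\phi(R)\le Ce^{-cR}$ for some $c,C>0$. This always holds when $\G=\Z$, by Doeblin's bound for Markov chains.

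For a scalar-, vector- or matrix-valued function $g$ on $[q]^V$, put
\[
\|g\|_*=\inf\Big\{\sum_{S\subset V}2^{|S|}\max_{z_S}\|g_S(z_S)\|:\ g(z)=\sum_{S\subset V}g_S(z_S)\Big\}.
\]
Fix $A\ge3$. We impose the following conditions.

\begin{assumption}\label{a:shift}
There are a set $V$ with $|V|\le d$, fields $H^S,H^T$ on $V$, and a map $x\mapsto z(x)\in[q]^V$ whose source and target laws are $\rho_{H^S}$ and $\rho_{H^T}$. The conditional law of $x$ given $z(x)$ is the same in both populations.
\end{assumption}

\begin{assumption}\label{a:local}
$\|\E(hh^\top\mid z)\|_*\le A$, $\|\E(hy\mid z)\|_*\le A$, and $\E(\|h\|^4+\|h\|^2y^2\mid z)\le A$.
\end{assumption}

\begin{assumption}\label{a:eig}
The smallest eigenvalue of $\Sigma(\lambda)$ is at least $1/A$ for all $\lambda\in[0,1]$.
\end{assumption}

Assumption~\ref{a:shift} gives $\delta\propto\exp(H^T-H^S)$. The attribute map $z$ is unknown, and $x$ itself may be continuous. Assumption~\ref{a:local} expresses locality. A function of $r$ attributes that is bounded by one has norm at most $2^r$, and so does any average of such functions. The norm is submultiplicative, so polynomials and exponentials of these averages are also covered. Assumption~\ref{a:eig} is the normalized form of the eigenvalue condition of Zhang, Xie and Zhang (2026).

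Let $n^*(d,\epsilon)$ be the least $n\ge1$ for which some estimator satisfies
\begin{equation}\label{eq:success}
\Pr\{\err(\widehat\theta)\le\epsilon\}\ge3/4
\end{equation}
on every instance obeying Assumptions~\ref{a:shift}--\ref{a:eig}. The estimator may depend on the family, $A$, $d$, $\epsilon$, $h$, $\rho^S$ and $\rho^T$. Thus it has the equivalent of unlimited unlabeled data. Define the polynomial degree of the sample size by
\[
\gamma(\epsilon)=\liminf_{d\to\infty}\frac{\log n^*(d,\epsilon)}{\log d}.
\]

\subsection{The limitation of nonnegative weights}

Put $\mu=2\sinh B/(2\cosh B+q-2)\in(0,1)$.

\begin{proposition}\label{p:convex}
For every family and every $d$, there is an instance satisfying Assumptions~\ref{a:shift}--\ref{a:eig} with the following property. If $n\le\frac14\exp(\mu^2d/8)$, then, with probability at least $3/4$, every convex combination of least-squares estimators with nonnegative observation weights has error at least $\mu/2$.
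\end{proposition}

Proposition~\ref{p:convex} covers flattening, clipping and the infeasible best convex average of flattened estimators. No criterion for choosing weights on the simplex can therefore remove the exponential cost.

\section{Signed importance-weighted model averaging}

Let $\widehat\delta>0$ be a working density ratio, which is needed only up to a constant factor. For an integer $k\ge1$, take the exponents
\[
\lambda_m=\frac{m}{2k\sqrt d},\qquad m=0,\dots,k.
\]
Let $\widehat\theta_m$ be the minimum-norm minimizer of
\[
\sum_{i=1}^n\widehat\delta(x_i)^{\lambda_m}\{y_i-h(x_i)^\top\theta\}^2 .
\]
These are the usual flattened candidates, and $\widehat\theta_0$ is ordinary least squares. Each applies only a small part of the required correction.

For a parameter $t\ge1$, define
\begin{equation}\label{eq:est}
\widehat\theta^{\,\rm sgn}=\sum_{m=0}^kw_m\widehat\theta_m,\qquad
w_m=\prod_{j\ne m}\frac{e^{-t}-e^{-t\lambda_j}}{e^{-t\lambda_m}-e^{-t\lambda_j}} .
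\end{equation}
The weights sum to one and alternate in sign. The estimator interpolates the candidates by a polynomial in $e^{-t\lambda}$ and evaluates it at $\lambda=1$. It uses neither the attributes nor their graph.

The reason for using powers of the ratio is that the flattened law $\delta^\lambda\rho^S/\E\delta^\lambda$ has attribute field $(1-\lambda)H^S+\lambda H^T$. The whole path from source to target therefore stays within the family.

\section{Theoretical properties}

\subsection{Stability of the exponent path}

Let $\Xi$ be a sum of complex site and edge terms as in \eqref{eq:field}, and write $|\Xi|$ for the largest modulus attained by any one term. We call the family \emph{stable} if there is $\eta>0$ with the following property. For every field $H$ and every $\Xi$ on the same graph with $|\Xi|\le\eta$, the sum $\sum_ze^{H(z)+\Xi(z)}$ is nonzero, and the normalized complex measure $\rho_{H+\Xi}$ has marginals satisfying
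\begin{equation}\label{eq:stable}
\sum_{z_S}|\rho_{H+\Xi}(z_S)|\le2^{|S|},\qquad S\subset V .
\end{equation}
The \emph{Ising family with parameter $\beta$} has alphabet $\{-1,1\}$, any $B\ge\beta>0$, and $\mathcal J=\{(a,a')\mapsto Jaa':0\le J\le\beta\}$.

\begin{proposition}\label{p:stable}
The family is stable in each of the following cases:
\begin{enumerate}
\item[(i)] $2q\,s_R\,\phi(R)\le1$ for some $R\ge1$;
\item[(ii)] it is an Ising family and $(\Delta-1)\tanh\beta<1$.
\end{enumerate}
\end{proposition}

Results of this type are known (Dobrushin and Shlosman, 1987; Liu et al., 2019). We include proofs because we need the bound \eqref{eq:stable}. Part (i) adapts the decomposition behind the sampler of Anand and Jerrum (2022), and part (ii) uses the recursion of Weitz (2006).

\subsection{Polynomial sample size}

The upper bound allows an inexact ratio.

\begin{assumption}\label{a:ratio}
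$\widehat\delta(x)\propto\delta(x)\exp\{\Xi(z(x))\}$, where $\Xi$ is a nonrandom sum of real site and edge terms on $V$ with $|\Xi|\le\kappa$.
\end{assumption}

The exact ratio has $\kappa=0$. A ratio of this form estimated from independent data is covered by conditioning on those data. Only the error in each term is restricted, so $\widehat\delta/\delta$ may vary by a factor exponential in $\kappa d$.

\begin{theorem}\label{t:upper}
Suppose that the family is stable and Assumptions~\ref{a:shift}--\ref{a:ratio} hold. There are positive constants $\kappa_0,t_0,C$, depending only on $\eta,\Delta,B,A$, with the following property. If $\kappa\le\kappa_0$, $t\ge t_0$, $0<\alpha<1$ and $n\ge Ck/\alpha$, then, with probability at least $1-\alpha$,
\begin{equation}\label{eq:upper}
\err(\widehat\theta^{\,\rm sgn})\le
C\left\{\kappa+e^t\exp\Big(-\frac{ke^{-t}}2\Big)+\frac{(Ce^td)^{k/2}}{\sqrt{\alpha n}}\right\}.
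\end{equation}
\end{theorem}

Each additional candidate reduces the bias bound by a constant factor and multiplies the required sample size by a factor of order $d$. Taking $t=t_0$ and $\alpha=1/4$ gives the following consequence.

\begin{corollary}\label{c:poly}
Suppose that the family is stable, Assumptions~\ref{a:shift}--\ref{a:eig} hold, and $\widehat\delta=\delta$. There are constants $t,C_1,C_2$ such that, for all $d\ge2$ and $0<\epsilon\le1/2$, the estimator \eqref{eq:est} with $k=\lceil C_1\log(1/\epsilon)\rceil$ satisfies \eqref{eq:success} whenever $n\ge d^{C_2\log(1/\epsilon)}$.
\end{corollary}

If $t_0$ is unknown, one may take $t=\log\log k$ for large $k$. By \eqref{eq:upper}, the degree then becomes $O\{\log(1/\epsilon)\log\log(1/\epsilon)\}$ as $\epsilon\to0$.

\subsection{Lower bounds}

The exponent in Corollary~\ref{c:poly} has the optimal order.

\begin{proposition}\label{p:lower}
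For every family, $n^*(d,\epsilon)\ge\binom dk$ whenever $1\le k\le d$ and $(\mu/2)^k>\epsilon$. This remains true if the attribute map is known.
\end{proposition}

The next result shows that long-range dependence forces a larger exponent.

\begin{theorem}\label{t:lower}
Suppose that some field $H$ on at most $v$ sites has a site $o$, a value $a$, and two configurations $\xi,\xi'$ of its sites at distance $R\ge2$ from $o$, such that
\[
|\rho_H(z_o=a\mid\xi)-\rho_H(z_o=a\mid\xi')|>2\epsilon .
\]
Then, with $c_0=(32\Delta^3q^7)^{-1}$, for every $d$,
\begin{equation}\label{eq:lower}
n^*(d,\epsilon)>\frac14\Big(\frac{c_0d}{v}\Big)^{(R-1)/2}.
\end{equation}
If the attribute map is known, the same bound holds for estimators that use the labeled sample only through $\{\delta(x_i),h(x_i),y_i\}_{i\le n}$.
\end{theorem}

If $\phi(R)>2\epsilon$, conditioning on the sites outside the ball allows us to take $v=b_R$. Consequently,
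\begin{equation}\label{eq:radius}
\phi(R)>2\epsilon\quad\Longrightarrow\quad\gamma(\epsilon)\ge(R-1)/2 .
\end{equation}
The degree of the sample size is thus at least about half the distance over which attributes influence one another.

\subsection{A necessary and sufficient condition}

We can now state the main result.

\begin{theorem}\label{t:main}
Suppose that $\G$ has subexponential growth, that is, $\log b_R=o(R)$. The following are equivalent:
\begin{enumerate}
\item[(a)] the family has strong spatial mixing;
\item[(b)] with $\widehat\delta=\delta$, the signed average satisfies the conclusion of Corollary~\ref{c:poly}, uniformly over instances obeying Assumptions~\ref{a:shift}--\ref{a:eig};
\item[(c)] $\gamma(\epsilon)=O\{\log(1/\epsilon)\}$ as $\epsilon\to0$.
\end{enumerate}
When they hold, $\gamma(\epsilon)\asymp\log(1/\epsilon)$ as $\epsilon\to0$.

If $\G=\Z^D$ with $D\ge2$ and they fail, then $\gamma(\epsilon)\ge c\,\epsilon^{-1/(D-1)}$ for some $c>0$ and all small $\epsilon$. If, in addition, $\phi(R)$ does not tend to zero, then $n^*(d,\epsilon)\ge\exp(cd^{1/D})$ for some fixed $c,\epsilon>0$ and all large $d$.
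\end{theorem}

On lattices, Theorem~\ref{t:main} exhibits a gap. If any estimator achieves a degree $o(\epsilon^{-1/(D-1)})$ over the family, then the signed average achieves the optimal order $\log(1/\epsilon)$.

\section{Exact thresholds for Ising families}

Let $\beta_c(D)$ be the critical inverse temperature of the Ising model on $\Z^D$. In particular, $\beta_c(2)=\frac12\log(1+\sqrt2)$.

\begin{theorem}\label{t:ising}
Consider the Ising family with parameter $\beta$. Each lower bound below holds for some fixed $c,\epsilon>0$ and all large $d$.
\begin{enumerate}
\item[(i)] Let $\G=\Z^D$ with $D\ge2$. If $\beta<\beta_c(D)$, the conclusion of Corollary~\ref{c:poly} holds. If $\beta>\beta_c(D)$, then $n^*(d,\epsilon)\ge\exp(cd^{1/D})$.
\item[(ii)] If $\G=\Z^2$ and $\beta>\beta_c(2)$, then $n^*(d,\epsilon)\ge\exp(cd/\log d)$.
\item[(iii)] Let $\G=\G_\Delta$ with $\Delta\ge3$. If $(\Delta-1)\tanh\beta<1$, the conclusion of Corollary~\ref{c:poly} holds. If $(\Delta-1)\tanh\beta>1$, then $n^*(d,\epsilon)\ge\exp(c\log^2d)$.
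\end{enumerate}
\end{theorem}

Since $\delta\le e^{Cd}$ in every family, ordinary importance weighting attains a fixed accuracy from $e^{O(d)}$ observations. On the square lattice, signed averaging reduces this to a polynomial for every $\beta<\beta_c(2)$. For $\beta>\beta_c(2)$, no estimator improves the worst-case exponent by more than a factor of order $\log d$.

\section{Concluding remarks}

Weakly corrected estimators can jointly determine the fully corrected one at sample sizes far below the importance-sampling threshold. Recovering it by averaging requires negative weights. For the families studied here on graphs of subexponential growth, strong spatial mixing is exactly the condition for doing so with a degree of order $\log(1/\epsilon)$.

The results have limits. They concern the worst case over a family, and individual shifts in a nonmixing family may be easy. Theorem~\ref{t:lower} does not restrict methods that observe the attributes and model the response directly. We do not construct an estimator satisfying Assumption~\ref{a:ratio}. The constants in Theorem~\ref{t:upper} can be very large, and we make no claim about performance at moderate sample sizes. Data-driven choices of $k$ and $t$, and the exact sample size at the critical point, remain open.

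\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.

Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.} 51.

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89.

Cortes, C., Mansour, Y. and Mohri, M. (2010). Learning bounds for importance weighting. \emph{NeurIPS}.

Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields} 186.

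Dobrushin, R. L. and Shlosman, S. B. (1987). Completely analytical interactions: constructive description. \emph{J. Stat. Phys.} 46.

Duminil-Copin, H., Raoufi, A. and Tassion, V. (2019). Sharp phase transition for random-cluster and Potts models via decision trees. \emph{Ann. of Math.} 189.

Ge, J., Tang, S., Fan, J., Ma, C. and Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. \emph{ICLR}.

Grimmett, G. (2006). \emph{The Random-Cluster Model}. Springer.

Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75.

Jiao, Y., Kang, L., Xiang, Y., Yang, J. Z. and Zhou, F. (2026). Latent-space importance weighting under covariate shift. arXiv:2610.15571.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Liu, J., Sinclair, A. and Srivastava, P. (2019). Fisher zeros and correlation decay in the Ising model. \emph{J. Math. Phys.} 60.

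Liu, J., Wang, C., Yin, Y. and Yu, Y. (2025). Phase transitions via complex extensions of Markov chains. \emph{STOC}.

Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51.

Regts, G. (2023). Absence of zeros implies strong spatial mixing. \emph{Probab. Theory Related Fields} 186.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90.

Sugiyama, M., Krauledat, M. and M\"uller, K.-R. (2007). Covariate shift adaptation by importance weighted cross validation. \emph{J. Mach. Learn. Res.} 8.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152.

Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{STOC}.

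Yamamoto, K. and Wainwright, M. J. (2026). TILT: Target-induced loss tilting under covariate shift. arXiv:2605.14280.

Yin, Y. and Zhang, X. (2026). Deterministic approximate counting beyond bounded degree. arXiv:2611.41741.

Zhang, Y., Xie, T. and Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.

Zwanzig, R. W. (1954). High-temperature equation of state by a perturbation method. I. Nonpolar gases. \emph{J. Chem. Phys.} 22.

\endgroup

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proofs of the theoretical results}

All lower bounds use $h\equiv1$. Then Assumption~\ref{a:eig} is automatic, $\theta^*$ is the target mean of $y$, and $\err(\theta)=|\theta-\theta^*|$. We use Le Cam's argument in the following form. Suppose that two hypotheses, possibly mixtures, have values of $\theta^*$ more than $2\epsilon$ apart and sample laws at total variation distance less than $1/2$. Then no estimator satisfies \eqref{eq:success} under both.

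\subsection{Proofs of Propositions \ref{p:convex} and \ref{p:lower}}

Take $d$ mutually nonadjacent sites and $x=z$. Put $\chi(a)=1\{a=1\}-1\{a=2\}$, $H^S=0$ and $H^T=B\sum_i\chi(z_i)$. The variables $\chi(z_i)$ are independent in both populations, with source mean zero and target mean $\mu$.

For Proposition~\ref{p:convex}, let $y=d^{-1}\sum_i\chi(z_i)$. Then $\|y\|_*\le2$ and $\theta^*=\mu$. Hoeffding's inequality gives
\[
\Pr\Big(\max_{i\le n}y_i>\mu/2\Big)\le ne^{-\mu^2d/8}\le1/4 .
\]
Every estimator in the proposition is a convex combination of $y_1,\dots,y_n$, which proves the claim.

For Proposition~\ref{p:lower}, let $y=\pm f(z)+\varepsilon$, where $\varepsilon$ is independent standard normal noise and
\[
f(z)=2^{-k}\binom dk^{-1}\sum_{|S|=k}\prod_{i\in S}\chi(z_i).
\]
We have $\|f\|_*\le1$, so Assumption~\ref{a:local} holds. The two target means are $\pm(\mu/2)^k$. The products are orthogonal under the source, so $\E f^2\le4^{-k}\binom dk^{-1}$. If $n<\binom dk$, the Kullback--Leibler divergence between the sample laws is $2n\E f^2<1/2$. By Pinsker's inequality, their total variation distance is less than $1/2$. \qed

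\subsection{Proof of Proposition \ref{p:stable}}

\emph{Part (i).} Write $s=s_R$. Fix $H$ and $\Xi$ with $|\Xi|\le\eta$, where $\eta$ is chosen below. For $u\in[0,1]$ and a configuration $\omega$ on a set $U\subset V$, let $Z_u(\omega)$ be the sum of $e^{H(z)+u\Xi(z)}$ over all $z$ extending $\omega$. Let $\mathcal T$ be the set of $u$ such that
\begin{equation}\label{eq:boot}
\sum_a|Z_u(\omega,z_i=a)|\le(1+1/s)|Z_u(\omega)|
\end{equation}
for all $U$, $\omega$ and $i\in V\setminus U$. This set is closed and contains zero.

Let $u\in\mathcal T$. Iterating \eqref{eq:boot} gives, for $S\subset V\setminus U$,
\begin{equation}\label{eq:chain}
\sum_{\xi\in[q]^S}|Z_u(\omega,\xi)|\le(1+1/s)^{|S|}|Z_u(\omega)| .
\end{equation}
Taking $S=V\setminus U$ shows that every $Z_u(\omega)$ is nonzero. Hence all complex conditional probabilities, denoted by $P_u(\cdot\mid\cdot)$, are defined. We show that each inequality \eqref{eq:boot} is strict at $u$.

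Fix $\omega$ and $i$. Let $S$ and $W$ be the sites of $V\setminus U$ at distance exactly $R$ and less than $R$ from $i$, respectively. For a configuration $\xi$ on $S$, all factors not involving $W$ cancel from $P_u(z_i=a\mid\omega,\xi)$. At most $(\Delta+1)b_R$ terms remain. The perturbation therefore multiplies each remaining configuration weight by a number within $\iota=e^{(\Delta+1)b_R\eta}-1$ of one. Choose $\eta$ so that $\iota\le1/(160s)$. Then
\[
\sum_a|P_u(a\mid\omega,\xi)-P_0(a\mid\omega,\xi)|\le\frac{2\iota}{1-\iota}\le\frac1{40s}.
\]
Because the family is closed under conditioning,
\[
\sum_a\min_\xi P_0(a\mid\omega,\xi)\ge1-q\phi(R)\ge1-\frac1{2s}.
\]
There is thus a nonnegative measure $\nu$ of mass $1-1/(2s)$ lying below every $P_0(\cdot\mid\omega,\xi)$. Since $\sum_\xi P_u(\xi\mid\omega)=1$,
\[
P_u(a\mid\omega)=\nu(a)+\sum_\xi P_u(\xi\mid\omega)\{P_u(a\mid\omega,\xi)-\nu(a)\}.
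\]
By \eqref{eq:chain} and $|S|\le s$, we have $\sum_\xi|P_u(\xi\mid\omega)|\le e$. It follows that
\[
\sum_a|P_u(a\mid\omega)|\le1-\frac1{2s}+e\Big(\frac1{2s}+\frac1{40s}\Big)<1+\frac1s .
\]
There are finitely many inequalities \eqref{eq:boot}, so $\mathcal T$ is open in $[0,1]$. Hence $1\in\mathcal T$, and \eqref{eq:chain} with $U=\emptyset$ gives \eqref{eq:stable}.

\medskip
\emph{Part (ii).} Expand each term in the monomials $1,z_i,z_j,z_iz_j$. Up to a constant, $H+\Xi$ then has the form $\sum_ia_iz_i+\sum_{ij}J_{ij}z_iz_j$, with
\begin{equation}\label{eq:class}
|\Re J_{ij}|\le\beta+\eta,\qquad|\Im J_{ij}|\le\eta,\qquad|\Im a_i|\le(2\Delta+1-\deg i)\eta .
\end{equation}
These conditions are preserved if a site $i$ is deleted and each neighbor's $a_j$ is changed by $0$ or $\pm J_{ij}$. In particular, they are preserved under conditioning.

Define $F(K,J)=\frac12\log\cosh(K+J)-\frac12\log\cosh(K-J)$. This function is analytic, with bounded second derivatives, on $|\Im K|+|\Im J|\le1/2$. For real arguments it is real, and
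\[
|\partial_KF|=\frac{|\sinh2J|}{\cosh2K+\cosh2J}\le\tanh|J|,\qquad|\partial_JF|\le1 .
\]
For $J$ as in \eqref{eq:class}, Taylor's formula about the real parts gives
\[
|\Im F(K,J)|\le|\Im K|\tanh(\beta+\eta)+\eta+C(|\Im K|+\eta)^2 .
\]
Put $\eta_1=(2\Delta+1)\eta$. Since $(\Delta-1)\tanh\beta<1$, we can choose $\sigma>0$ small, and then $\eta$ small, so that $\eta+\eta_1+\Delta\sigma\le1/2$ and
\begin{equation}\label{eq:contract}
|\Im K|\le\eta_1+(\Delta-1)\sigma\quad\Longrightarrow\quad|\Im F(K,J)|\le\sigma .
\end{equation}

We prove the following by induction on the number of sites. Every model satisfying \eqref{eq:class} has a nonzero partition function $Z$, and at each site
\[
Z(z_i=1)/Z(z_i=-1)=e^{2K},\qquad|\Im K|\le\eta_1+\sigma\deg i .
\]
The empty model has $Z=1$. Let $i$ have neighbors $j_1,\dots,j_r$, with couplings $J_1,\dots,J_r$. Delete $i$, add $J_m$ to $a_{j_m}$ for $m\le l$, and subtract it for $m>l$. Call the resulting partition function $Y_l$; it is nonzero by induction. Then
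\[
\frac{Z(z_i=1)}{Z(z_i=-1)}=e^{2a_i}\prod_{l=1}^r\frac{Y_l}{Y_{l-1}},\qquad
\frac{Y_l}{Y_{l-1}}=e^{2F(K_l,J_l)} .
\]
Here $K_l$ belongs to site $j_l$ in the model defining $Y_l$, with the change at $j_l$ omitted. That site has degree at most $\Delta-1$ in this model. Thus \eqref{eq:contract} gives the required bound for $K=a_i+\sum_lF(K_l,J_l)$.

Finally, $|\cosh K|\ge\cosh(\Re K)\cos(\Im K)$ gives
\[
0<|Z(z_i=1)|+|Z(z_i=-1)|\le2|Z| .
\]
This completes the induction. Iterating the last inequality over the sites of $S$ gives \eqref{eq:stable}. \qed

\subsection{Proof of Theorem \ref{t:upper}}

Constants $C$ in this proof depend only on $\eta,\Delta,B,A$.

\emph{Step 1: analytic continuation.} Put $H_\lambda=(1-\lambda)H^S+\lambda H^T$. For a complex sum $G$ of site and edge terms, let $\Sigma[G]$ and $g[G]$ be the integrals of $\E(hh^\top\mid z)$ and $\E(hy\mid z)$ against $\rho_G$. Suppose that $|G-H_\lambda|\le\eta$ for some $\lambda\in[0,1]$. By \eqref{eq:stable}, the integral of any function against $\rho_G$ is bounded by its norm $\|\cdot\|_*$. Hence $\Sigma[G]$ and $g[G]$ are analytic in the terms of $G$ and have norm at most $A$.

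Schwarz's lemma on the complex line through $H_\lambda$ and $G$ gives
\[
\|\Sigma[G]-\Sigma(\lambda)\|\le2A|G-H_\lambda|/\eta .
\]
Set $\eta'=\eta/(4A^2)$ and $\theta[G]=\Sigma[G]^{-1}g[G]$. By Assumption~\ref{a:eig},
\begin{equation}\label{eq:bounded}
\|\Sigma[G]^{-1}\|\le2A,\qquad\|\theta[G]\|\le2A^2\qquad\text{if }|G-H_\lambda|\le\eta' .
\end{equation}

Let $L=H^T-H^S+\Xi$, so that $\widehat\delta\propto e^L$. Take $\kappa_0=\min(1,\eta'/2)$. Then $|L|\le b$, where $b=2B(\Delta+1)+1$. Put $r=\eta'/(2b)$. Since
\[
H^S+\zeta L-H_\lambda=(\zeta-\lambda)L+\lambda\Xi,
\]
the function $\vartheta(\zeta)=\theta[H^S+\zeta L]$ is analytic and bounded by $2A^2$ within distance $r$ of $[0,1]$. A second application of Schwarz's lemma, now about $H^T$, gives
\begin{equation}\label{eq:kappa}
\|\vartheta(1)-\theta^*\|\le4A^2\kappa/\eta' .
\end{equation}

\emph{Step 2: extrapolation error.} Take $t\ge t_0=\max(1,2/r)$, and put
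\[
u_m=1-e^{-t\lambda_m},\qquad u_*=1-e^{-t},\qquad\varrho=1-e^{-t-1}.
\]
For $|u|\le\varrho$, the point $\zeta=-t^{-1}\log(1-u)$ satisfies
\[
-t^{-1}\log2\le\Re\zeta\le1+t^{-1},\qquad|\Im\zeta|\le\pi/(2t).
\]
Its distance from $[0,1]$ is less than $2/t\le r$. Thus $F(u)=\vartheta\{-t^{-1}\log(1-u)\}$ is analytic near this disc and bounded by $2A^2$ on it.

The $w_m$ are the Lagrange weights for evaluation at $u_*$ from the nodes $u_0,\dots,u_k$. The residue theorem gives
\[
F(u_*)-\sum_mw_mF(u_m)=\frac1{2\pi\mathrm i}\oint_{|u|=\varrho}\frac{F(u)}{u-u_*}\prod_{m=0}^k\frac{u_*-u_m}{u-u_m}\,\mathrm du .
\]
We have $\varrho-u_*\ge e^{-t}/2$. Each factor in the product has modulus at most $u_*/\varrho\le1-e^{-t}/2$. Therefore
\begin{equation}\label{eq:bias}
\Big\|\vartheta(1)-\sum_mw_m\vartheta(\lambda_m)\Big\|\le4A^2e^t\exp(-ke^{-t}/2).
\end{equation}
Also, $|u_m-u_j|\ge e^{-t/2}|m-j|/(2k\sqrt d)$, because $t\ge1$ and every $\lambda_m\le1/2$. Hence
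\begin{equation}\label{eq:weights}
\sum_m|w_m|\le\sum_m\frac{(2ke^{t/2}\sqrt d)^k}{m!\,(k-m)!}\le(4e^{1+t/2}\sqrt d)^k .
\end{equation}

\emph{Step 3: sampling error.} Let $\psi(\lambda)=\log\E e^{\lambda L}$. Its derivative is the integral of $L$ against $\rho_{H^S+\lambda L}$. By Step 1, $\psi'$ extends analytically to distance $r$ from $[0,1]$, with modulus at most $\|L\|_*\le2b(\Delta+1)d$. Cauchy's estimate gives $\psi''\le Cd$ on $[0,1]$. The normalized weight $\omega_m=e^{\lambda_mL-\psi(\lambda_m)}$ therefore satisfies
\[
\E\omega_m^2=e^{\psi(2\lambda_m)-2\psi(\lambda_m)}\le e^{Cd\lambda_m^2}\le C .
\]
Write $h_i=h(x_i)$ and $\omega_{mi}$ for the weight of observation $i$, and define
\[
\widehat S_m=\frac1n\sum_i\omega_{mi}h_ih_i^\top,\qquad
\widehat U_m=\frac1n\sum_i\omega_{mi}h_i\{y_i-h_i^\top\vartheta(\lambda_m)\}.
\]
Their means are $\Sigma[H^S+\lambda_mL]$ and zero. The moment bound in Assumption~\ref{a:local} and a variance calculation in the Frobenius norm give
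\[
\E\|\widehat S_m-\E\widehat S_m\|^2+\E\|\widehat U_m\|^2\le C/n .
\]
By \eqref{eq:bounded}, outside an event of probability $C/n$, the matrix $\widehat S_m$ is invertible with $\|\widehat S_m^{-1}\|\le4A$. In that case $\widehat\theta_m-\vartheta(\lambda_m)=\widehat S_m^{-1}\widehat U_m$. Chebyshev's inequality and a union bound show that, for $n\ge Ck/\alpha$,
\[
\max_m\|\widehat\theta_m-\vartheta(\lambda_m)\|\le C\{(k+1)/(\alpha n)\}^{1/2}
\]
with probability at least $1-\alpha$. Combine this with \eqref{eq:kappa}--\eqref{eq:weights}. Since $k+1\le2^k$ and $\err(\theta)\le A^{1/2}\|\theta-\theta^*\|$, we obtain \eqref{eq:upper}. \qed

\subsection{Proof of Theorem \ref{t:lower}}

Put $N=(c_0d/v)^{(R-1)/2}$. We may assume $c_0d\ge v$, since otherwise the bound is trivial. Let $n\le N/4$.

\emph{Step 1: two hypotheses.} Let $W$ be the sites of the given field at distance less than $R$ from $o$. Conditioning on $\xi$ and on $\xi'$ gives two fields $H^{(1)},H^{(2)}$ on $W$. Their edge terms agree, and their site terms differ only at distance $R-1$ from $o$. Place them on two nonadjacent copies of $W$.

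Let $M=\lfloor d/(2\Delta q^2v)\rfloor$. For each edge $e$ of each copy, and each of the at most $q^2$ values $c$ of its edge term, add $M$ isolated sites with site term $c\,1\{z_i=1\}$. This adds at most $v\Delta q^2M\le d/2$ sites, while the two copies have at most $2v\le d/2$ sites. Add isolated sites with zero terms to reach exactly $d$. The result is a field in the family, which we take as $H^T$. Take $H^S=0$, so that the source attributes are independent and uniform.

Under hypothesis $j\in\{1,2\}$, let the response be $y^{(j)}=1\{z_o^{(j)}=a\}$, where the superscript denotes the copy. Assumption~\ref{a:local} holds, and the two target means differ by more than $2\epsilon$.

\emph{Step 2: masking the edges.} Group each edge term with its auxiliary sites. Under the source,
\begin{equation}\label{eq:score}
H^T=\sum_{j=1}^2\Big\{\sum_{i\in W}H_i^{(j)}(z_i^{(j)})+\sum_eO_e^{(j)}\Big\},\qquad
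O_e^{(j)}=H_e(z_e^{(j)})+\sum_cc\,X_{e,c}^{(j)},
\end{equation}
where the $X_{e,c}^{(j)}$ are independent $\mathrm{Binomial}(M,1/q)$ variables.

By unimodality, the total variation distance between a binomial law and its unit translate equals its largest atom. This is at most the reciprocal of its standard deviation, and hence at most $(2q/M)^{1/2}$. Each conditional law of $O_e^{(j)}$ given $z_e^{(j)}$ is therefore within this distance of the law of $\sum_cc\,X_{e,c}^{(j)}$. The at most $q^2$ conditional laws consequently share a common part of mass at least $1-\tau$, where $\tau=q^2(2q/M)^{1/2}$. Since $M\ge d/(4\Delta q^2v)$,
\begin{equation}\label{eq:tau}
(2\tau\Delta)^2\le v/(c_0d)\le1 .
\end{equation}

Write these conditional laws as $(1-\tau)\nu_e+\tau K_e(\cdot\mid z_e)$, using the same probability laws $\nu_e,K_e$ for both copies. We may then generate the variables in \eqref{eq:score} as follows. Independently of the attributes, declare each edge of each copy open with probability $\tau$. Draw its output from $K_e(\cdot\mid z_e^{(j)})$ if it is open, and from $\nu_e$ if it is closed.

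\emph{Step 3: exchanging the copies.} Let $\mathcal C\subset W$ be the cluster of $o$ formed by the edges that are open in at least one copy. Fix a possible value $S$ of $\mathcal C$ that contains no site at distance $R-1$. On $\{\mathcal C=S\}$, exchange between the copies all attributes in $S$, together with the open or closed states and the outputs of all edges inside $S$.

This map preserves the event $\{\mathcal C=S\}$ and the probability of each outcome. Indeed, the attributes are independent and uniform, and edges inside $S$ are exchanged together with their endpoints. Edges leaving $S$ are closed in both copies, so their outputs do not depend on the attributes. All other edges are unaffected.

The map also preserves \eqref{eq:score}, because the two copies have the same site terms on $S$. It exchanges $y^{(1)}$ and $y^{(2)}$. Hence the total variation distance between the source laws of $(H^T,y^{(1)})$ and $(H^T,y^{(2)})$ is at most the probability that $\mathcal C$ reaches distance $R-1$. Counting self-avoiding paths and using \eqref{eq:tau}, this is at most
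\[
(2\tau\Delta)^{R-1}\le1/N .
\]
For $n$ observations the distance is at most $1/4$. Since $\delta\propto e^{H^T}$, taking $x=z$ proves the last assertion of the theorem.

\emph{Step 4: arbitrary estimators.} Take the covariate space to be $[q]^d$, with $\rho^S$ uniform and $\rho^T\propto e^{H^T}$. Draw the attribute map uniformly from the permutations of $[q]^d$ that preserve $H^T$. Each such map gives a valid instance with the same covariate laws and the same two target means. Under this mixture, the sampled attribute vectors $z_1,\dots,z_n$ are independent, uniform and independent of the permutation.

Given these vectors, draw $\widetilde x_i$ independently and uniformly from the level set of $H^T$ containing $z_i$. If the $z_i$ are distinct, the conditional law of $(x_i)_{i\le n}$ is that of $(\widetilde x_i)_{i\le n}$ conditioned on being distinct. Both $(z_i)$ and $(\widetilde x_i)$ are marginally independent uniform samples. Thus, under either hypothesis, the laws of $(x_i,y_i)_{i\le n}$ and $(\widetilde x_i,y_i)_{i\le n}$ are within total variation distance
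\[
2\binom n2q^{-d}\le n^2q^{-d}.
\]
The second sample is obtained from $\{H^T(z_i),y_i\}_{i\le n}$ by a randomization that is the same under both hypotheses.

Nonzero influence requires a path from $o$ to distance $R$, so $R\le v$. Hence $N^2\le(c_0d/v)^v\le e^{c_0d}\le2^d$, and $n^2q^{-d}\le1/16$. The two mixture laws of the observed sample are therefore within distance $1/4+2/16<1/2$. This proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{t:main}}

Under (a), subexponential growth gives $s_R\phi(R)\to0$. Proposition~\ref{p:stable}(i) and Corollary~\ref{c:poly} then give (b). Clearly (b) implies (c).

Under (c), monotonicity of $\gamma$ gives $\gamma(\epsilon)\le C\log(1/\epsilon)$ for all $\epsilon\le1/2$. If $R\ge2$ and $\phi(R)>0$, apply \eqref{eq:radius} with $\epsilon=\phi(R)/3$. This gives
\[
\phi(R)\le3\exp\{-(R-1)/(2C)\},
\]
which is (a). The matching lower bound on $\gamma$ follows from Proposition~\ref{p:lower}.

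Now let $\G=\Z^D$ and suppose that these statements fail. The condition of Proposition~\ref{p:stable}(i) must then fail at every radius. Hence $\phi(R)>1/(2qs_R)\ge c_1R^{1-D}$ for some $c_1>0$. Taking $R=\lfloor\{c_1/(2\epsilon)\}^{1/(D-1)}\rfloor$ in \eqref{eq:radius} gives the stated bound on $\gamma$.

If $\phi$ does not tend to zero, monotonicity gives an $\epsilon>0$ with $\phi(R)>2\epsilon$ for all $R$. Apply Theorem~\ref{t:lower} with $v=(2R+1)^D$ and the largest $R$ for which $c_0d/v\ge e^2$. This $R$ is of order $d^{1/D}$, and $n^*(d,\epsilon)>e^{R-1}/4$. \qed

\subsection{Proof of Theorem \ref{t:ising}}

We use the FKG and Griffiths inequalities and the standard comparison and duality properties of the random-cluster representation (Grimmett, 2006). We also use two published results.
\begin{itemize}
\item For a finite ferromagnetic Ising model with arbitrary external fields, the difference between the means of a spin under all-plus and all-minus boundary conditions is largest when the external fields vanish (Ding et al., 2023).
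\item In a subcritical random-cluster model on $\Z^D$ with cluster weight two, the probability that the center of a wired ball of radius $R$ is connected to its boundary is at most $e^{-cR}$, for some $c>0$ (Duminil-Copin et al., 2019).
\end{itemize}

\emph{Part (i).} Let $m_R$ be the mean of the central spin in the ball of radius $R$, with all couplings equal to $\beta$, zero site terms and plus boundary. By FKG, the extreme configurations in the definition of $\phi$ are all plus and all minus. By the first result above, their difference is largest for zero site terms. Griffiths' inequality then shows that it is largest for the full ball with all couplings $\beta$. Thus $\phi(R)=m_R$.

The quantity $m_R$ equals the wired connection probability, so it decays exponentially when $\beta<\beta_c(D)$. When $\beta>\beta_c(D)$, it is bounded away from zero by the definition of $\beta_c(D)$. Theorem~\ref{t:main} gives both conclusions.

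\medskip
\emph{Part (ii).} Consider the strip $T=([-2R,2R]\times[-\ell,\ell])\cap\Z^2$, where $\ell=\lceil C\log R\rceil$ and $R$ is large. Give it couplings $\beta$ and zero site terms. Compare the all-plus and all-minus configurations at distance $R$ from the origin. The difference between the two probabilities of a plus spin at the origin is at least
\[
\Phi(0\text{ is connected to the column }\{R\}\times[-\ell,\ell]),
\]
where $\Phi$ is the free random-cluster measure on $T$. We bound this probability below by a Peierls argument.

Let $I$ be the horizontal segment from $(0,0)$ to $(j_0,0)$. If $I$ is not connected to the column, a dual-open cycle separates them. It crosses the axis between $(j,0)$ and $(j+1,0)$ for some $j_0\le j<R$. The cycle either surrounds the origin or passes through the outer face. In both cases, the dual vertex $(j+\frac12,\frac12)$ is dual-connected to distance $\min(j,\ell)-1$.

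The dual ball of that radius lies inside the strip. The dual model is subcritical because $\beta>\beta_c(2)$. Comparison with the wired measure on the ball gives
\[
\Phi(I\text{ is not connected to the column})\le\sum_{j\ge j_0}e^{-c(j-1)}+Re^{-c(\ell-1)}\le\frac12
\]
for suitable constants $j_0$ and $C$. The probability that all edges of $I$ are open is bounded below independently of $R$. By FKG, so is the probability that the origin is connected to the column.

Theorem~\ref{t:lower} therefore applies with a fixed $\epsilon>0$ and $v\le C'R\log R$. Choose $R=\lfloor c'd/\log d\rfloor$, with $c'$ small enough that $c_0d/v\ge e^2$. Then $n^*(d,\epsilon)>e^{R-1}/4$.

\medskip
\emph{Part (iii).} The upper bound follows from Proposition~\ref{p:stable}(ii) and Corollary~\ref{c:poly}.

For the lower bound, take a rooted tree of depth $R$ in which each internal site has $\Delta-1$ children, with couplings $\beta$ and zero site terms. With plus leaves, half the log odds at the root is obtained by iterating
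\[
K\longmapsto(\Delta-1)\operatorname{artanh}(\tanh\beta\,\tanh K)
\]
from $K=\infty$. This map is increasing and bounded, and its slope at zero is $(\Delta-1)\tanh\beta>1$. It has a positive fixed point, which bounds all the iterates below. By symmetry, the influence of the leaves on the root is bounded away from zero.

Apply Theorem~\ref{t:lower} with $v=\Delta^{R+1}$ and $R=\lfloor\log d/(2\log\Delta)\rfloor$. Then $v\le\Delta\sqrt d$, and \eqref{eq:lower} gives $n^*(d,\epsilon)\ge\exp(c\log^2d)$ for all large $d$. \qed

\end{document}
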